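# Fairness Below the Sampling Error: Minimax Rates for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ measures the disparity of a classifier only to order $n^{-1/2}$, and existing guarantees for fair classification with overlapping groups stop at this level. We show that disparity can be controlled much more precisely than it can be measured, once acceptance probabilities are also averaged over the training sample. The limit is set by the Kolmogorov widths $d_j$ of the group indicators. Up to logarithmic factors, the smallest demographic parity violation compatible with excess error $\varepsilon$ is $d_{n\varepsilon^2}/\sqrt n$, for every family of groups. For equalized odds it is $\max_{j\le n\varepsilon^2}\sqrt{j+1}\,d_j/(\varepsilon n)$, for every family in which some intersection is a group. For the gerrymandering groups on $M$ binary attributes and large $n$, the latter rate is $(2/\sqrt3)^M/(\varepsilon n)$. The fairness guarantees need no assumption on the distribution, the group sizes, or the quality of the score.

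## 1 Introduction

Automated decisions are often required to treat many groups alike, and a person usually belongs to several of them. Parity for each sensitive attribute separately can hide discrimination at their intersections (Kearns et al., 2018). Protecting the intersections is difficult, because most of them contain little data.

Yang, Cisse and Koyejo (2020) derive the Bayes-optimal classifier for overlapping groups and give consistent algorithms. They leave three statistical issues open. Their bounds deteriorate with the smallest group, which they consider unavoidable because a violation must be estimated before it can be controlled. The fairness of their plugin method depends on the error of the estimated regression function. Finally, they conjecture that the complexity is governed by the smaller of the number of groups and the number of intersections.

We ask **how precisely fairness can be enforced from $n$ samples, and what property of the groups decides the answer.** We measure fairness *ex ante*: an individual's acceptance probability is taken over the training sample as well as the classifier's coins. This is the standard notion of validity in conformal prediction. It is weaker than a guarantee for each training set. Our contributions are as follows.

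- **Minimax results.** We determine the tradeoff between violation, excess error and sample size, up to logarithms, in terms of Kolmogorov widths. Demographic parity and equalized odds obey different laws.
- **Algorithms and statistical results.** Our learners are fair under every distribution and every score. For equalized odds, we beat the sampling error even though the constraint involves the unseen label of the person being classified.
- **Exact fairness.** Exact demographic parity costs excess error $\tilde\Theta(\sqrt{r/n})$, where $r$ is the rank of the group indicators. This gives an ex-ante form of the conjecture above, with no dependence on group sizes.
- **Comparisons.** These results measure error against the best intersectionally fair classifier. Against the best classifier that is fair only on the given groups, demographic parity can still beat $n^{-1/2}$. Equalized odds cannot, even with two binary attributes.

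## 2 Problem Setup and Notation

The letters $c,C$ denote small and large universal constants, which may change from line to line. All proofs are in the appendix.

**Group notation.** The sensitive attributes take values in a finite set $\mathcal A$ of *intersections*, with $|\mathcal A|\ge2$. The groups form a family $\mathcal G$ of subsets of $\mathcal A$, and we include $\mathcal A$ itself in $\mathcal G$. The *intersectional* groups are the singletons. On $\{0,1\}^M$, the *independent* groups fix one attribute and the *gerrymandering* groups fix any subset of the attributes. We write $L=\log(n|\mathcal G|)$.

**Probabilistic notation.** An example consists of $X=(Z,A)$ and $Y\in\{0,1\}$, with law $P$. The feature $Z$ ranges over a space with at least two points. Let $\eta(x)=P(Y=1\mid X=x)$. A classifier $h(x)\in[0,1]$ gives the probability of predicting $1$.

**Fairness metrics.** We weight violations by group size, following Kearns et al. (2018):
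$$
\mathcal V_{\rm DP}(h)=\max_{g\in\mathcal G}\big|\mathbb E[(h-\mathbb Eh)\mathbf 1_g]\big|,\qquad
\mathcal V_{\rm EO}(h)=\max_{g\in\mathcal G,\,y}\big|\mathbb E[(h-\mathbb E[h\mid Y=y])\mathbf 1_g\mathbf 1_{Y=y}]\big|.
$$
These measure demographic parity and equalized odds (Hardt et al., 2016). Both are at most $1/4$.

**Performance metrics.** The error is $\mathcal E(h)=\mathbb E|h(X)-Y|$. For the metric under discussion, $\mathcal E^*$ is the least error of a classifier with zero violation on the intersectional groups, and $\mathcal E^*_{\mathcal G}\le\mathcal E^*$ is the least error with zero violation on $\mathcal G$. The two coincide when the indicators span all functions on $\mathcal A$. This holds for intersectional, gerrymandering and halfspace groups.

**Learners.** A learner receives a score $\hat\eta(x)\in[0,1]$ and $n$ independent examples, and returns a classifier $\hat h$. Its *mean classifier* is $\bar h(x)=\mathbb E\,\hat h(x)$. It is an *$(\alpha,\varepsilon)$-learner* if

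1. $\mathcal V(\bar h)\le\alpha$ for every $P$ and every score, and
2. $\mathcal E(\bar h)\le\mathcal E^*+\varepsilon$ whenever $\hat\eta=\eta$.

For equalized odds we count labels, so the learner is also given the law of $X$, in both the upper and the lower bounds. Let $\alpha_{\rm DP}$ and $\alpha_{\rm EO}$ be the infima of the achievable $\alpha$ for given $n$ and $\varepsilon$. Section 5 also gives error bounds for inexact scores.

## 3 Minimax-Optimal Fairness

**Definition (widths).** For a distribution $\mu$ on $\mathcal A$, let
$$
d_j(\mu)=\min_{\dim V\le j}\ \max_{g\in\mathcal G}\ \operatorname{dist}_{L_2(\mu)}(\mathbf 1_g,V),
$$
where $V$ ranges over linear spaces of functions. Set
$$
d_j=\sup_\mu d_j(\mu),\qquad \Gamma_k=\max_{0\le j\le k}\sqrt{j+1}\;d_j .
$$

Note that $d_0=1$, so $\Gamma_k\ge1$. From now on we assume
$$
CL/\sqrt n\le\varepsilon\le c,\qquad\text{and set}\qquad k=\lfloor n\varepsilon^2\rfloor .
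$$

**Theorem 1.** *Let $k_-=\lfloor cn\varepsilon^2/\log n\rfloor$ and $k_+=\lceil Cn\varepsilon^2\log^2(1/\varepsilon)\rceil$.*

*(a) For every family $\mathcal G$,*
$$
\alpha_{\rm DP}\le C\sqrt L\,\frac{d_{k_-}}{\sqrt n}
\qquad\text{and}\qquad
\alpha_{\rm DP}\log\frac2{\alpha_{\rm DP}}\ge c\,\frac{d_{k_+}}{\sqrt n},
$$
*with the convention $0\log(2/0)=0$.*

*(b) The upper bound below holds for every $\mathcal G$, and the lower bound holds whenever $\mathcal G$ contains a singleton:*
$$
\frac{c}{\log^3n}\cdot\frac{\Gamma_k}{\varepsilon n}\ \le\ \alpha_{\rm EO}\ \le\ CL^{7/2}\,\frac{\Gamma_k}{\varepsilon n}.
$$

An error budget of $\varepsilon$ pays for cancelling the sampling noise in about $n\varepsilon^2$ directions. The width measures what is left. Under demographic parity, a rare subpopulation can simply be given the common acceptance rate. Under equalized odds it must be classified as well as everyone else, so every smaller scale $j\le k$ also counts.

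Let $r\le\min(|\mathcal G|,|\mathcal A|)$ be the dimension of the span of the indicators. Then $d_j=0$ exactly when $j\ge r$. Theorem 1 and its explicit version, Theorem 7, give the following.

**Corollary 2.** *An ex-ante demographic parity violation of zero, on all groups however small, is achievable with excess error $\varepsilon$ if $n\ge Cr\log(n)/\varepsilon^2$. It is impossible if $n\le cr/(\varepsilon^2\log^2(1/\varepsilon))$.*

**Proposition 3.**

1. *For intersectional groups, $\Gamma_j\le\sqrt2$. For independent groups on $\{0,1\}^M$, $r=M+1$ and $\Gamma_j\le\sqrt{M+1}$.*
2. *For gerrymandering groups, $\Gamma_j\le(2/\sqrt3)^M$. If $j\ge2^M$, then $\Gamma_j\ge(2/\sqrt3)^M/(2M+2)$.*
3. *For halfspaces on the grid $\{1,\dots,Q\}^D$, $d_j=\Theta_D(j^{-1/(2D)})$ for $1\le j\le c_DQ^D$.*

The resulting rates, up to powers of $L$, are as follows.

| Groups | $\alpha_{\rm DP}$ | $\alpha_{\rm EO}$ |
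|---|---|---|
| Intersectional | $0$ once $n\gtrsim\lvert\mathcal A\rvert/\varepsilon^2$ | $1/(\varepsilon n)$ |
| Independent | $0$ once $n\gtrsim M/\varepsilon^2$ | at most $\sqrt M/(\varepsilon n)$ |
| Gerrymandering | at most $(2/\sqrt3)^M/(\varepsilon n)$, and $0$ once $n\gtrsim2^M/\varepsilon^2$ | at most $(2/\sqrt3)^M/(\varepsilon n)$, tight once $n\ge2^M/\varepsilon^2$ |
| Halfspaces, fine grid | $n^{-1/2}(n\varepsilon^2)^{-1/(2D)}$ | $n^{-1/2}(n\varepsilon^2)^{-1/(2D)}$ |

### 3.1 Competing with the overlapping optimum separates the two metrics

For independent groups, $\mathcal E^*_{\mathcal G}$ can be much smaller than $\mathcal E^*$. Demographic parity can still be enforced below the sampling error against this stronger benchmark.

**Theorem 4.** *For every $\mathcal G$, there is a learner that solves only linear and convex quadratic programs and satisfies, for every $P$ and every score,*
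$$
\mathcal V_{\rm DP}(\bar h)\le CL^{5/2}\frac{\Gamma_k}{\varepsilon n},\qquad
\mathcal E(\bar h)\le\mathcal E^*_{\mathcal G}+\varepsilon+2\,\mathbb E|\hat\eta-\eta|.
$$

**Proposition 5.** *Consider equalized odds for the independent groups on two binary attributes. If a learner has $\mathcal E(\bar h)\le\mathcal E^*_{\mathcal G}+1/8$ whenever $\hat\eta=\eta$, then $\mathcal V_{\rm EO}(\bar h)\ge c/\sqrt n$ for some distribution and score.*

## 4 Algorithms

### 4.1 Demographic Parity

Let $b=1-2\hat\eta$. For a list $S$ of $N$ points with empirical average $P_S$, define
$$
\mathrm{LP}_S(q,t)=\min\big\{P_S[bh]:\ h\in[0,1]^N,\ |P_S[(h-q)\mathbf 1_g]|\le t\ \ \forall g\in\mathcal G\big\}.
$$
The constant $h=q$ is feasible. Put $f_\lambda=\sum_g\lambda_g\mathbf 1_g$ and $\ell_q(b,f)=\min(0,b+f)-qf$. Linear programming duality gives
$$
\mathrm{LP}_S(q,t)=\sup_\lambda\big\{P_S\ell_q(b,f_\lambda)-t\|\lambda\|_1\big\}.\tag{1}
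$$
Write $[f]$ for $f$ clipped to $[-1,1]$.

**Algorithm 1** (parameter $\tau\ge0$).

1. Let $N=\lfloor n/2\rfloor$. Take disjoint samples $S_0,S_1$ of sizes $N$ and $N-1$.
2. Choose $\hat q\in[0,1]$ to minimize $W(q)=\sup_\lambda\{P_{S_0}\ell_q(b,[f_\lambda])-\tau\|\lambda\|_1\}$.
3. To classify $x$, find the solution of $\mathrm{LP}_{S_1\cup\{x\}}(\hat q,3\tau)$ with least Euclidean norm. Return its coordinate at $x$.

We make no efficiency claim for step 2. The learner of Theorem 4 replaces it by a linear program.

### 4.2 Equalized Odds

Step 3 is unavailable for equalized odds, because the label of $x$ is unknown. Instead we call the plugin oracle of Yang et al. on one fresh example at a time, and choose its weights to repay the disparity accumulated so far. The weights are built from the following features.

**Lemma 6.** *For every distribution $\mu$ on $\mathcal A$ there are vectors $\Phi(a)$ and $u_g$ with*
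$$
\|\Phi(a)\|\le1,\qquad \|u_g\|\le C\Gamma_k\log^{3/2}(2k),\qquad \|\mathbf 1_g-\langle u_g,\Phi\rangle\|_{L_2(\mu)}\le C\Gamma_k/\sqrt k .
$$

**The oracle.** Let $\hat P$ be the law under which $X$ has its true distribution and $Y\sim\mathrm{Bernoulli}(\hat\eta(X))$. Write $\hat{\mathbb E}$ for its expectation. For a function $f$ of $w=(a,y)$, let $\|f\|$ be its $L_2(\hat P)$ norm, and define
$$
h_f(x)=\mathbf 1\{(1-\hat\eta(x))f(a,0)+\hat\eta(x)f(a,1)<0\}.
$$
This classifier minimizes $\hat{\mathbb E}[hf]$.

**The tests.** Set $\kappa=c\varepsilon$, $\theta=c\kappa/L$ and $B=CL^{5/2}\Gamma_k/\varepsilon$. Apply Lemma 6 to the law of $A$. With $e_0,e_1$ orthonormal, put
$$
\phi(a,y)=\theta\,\Phi(a)\otimes e_y,\qquad (Kf)(w)=\langle\phi(w),\hat{\mathbb E}[f\phi]\rangle .
$$
Let $\mathcal F$ be the following list of functions $f$, each with a weight $\pi_f$:

- $\pm\mathbf 1_{g\times\{y\}}/(4B)$ for each $g$ and $y$, with weight $1$;
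- $\pm\mathbf 1_{\mathcal A\times\{y\}}/(4\sqrt n)$ for each $y$, with weight $1$;
- $\pm\langle\phi(w),\phi(\cdot)\rangle/(4\theta)$ for each $w$, with weight $\hat P(w)$.

Write $f_j=(I-K)^jf$ and $v_{f,j}=6\sum_{i<j}\|f_i\|^2$.

**The ledger.** Round $s$ uses a classifier $h_s$ and target rates $q_s=(q_{s,0},q_{s,1})$. Define
$$
S_t(f)=\sum_{s\le t}\big(h_s(X_s)-q_{s,Y_s}\big)f(A_s,Y_s),\qquad
\Psi_t=\sum_{f\in\mathcal F}\pi_f\sum_{j=0}^{n-t}e^{S_t(f_j)+v_{f,j}}.
$$

**Algorithm 2.**

1. Let $q_0^*,q_1^*$ be the false and true positive rates of an optimal intersectionally fair classifier under $\hat P$. If $q_1^*-q_0^*<8\kappa$, return the constant $q_0^*$. Otherwise set $q=(q_0^*+2\kappa,\ q_1^*-2\kappa)$.
2. For $t=1,\dots,n$: if $\Psi_s>n\Psi_0$ for some $s<t$, set $h_t=0$ and $q_t=(0,0)$. Otherwise set $q_t=q$ and $h_t=h_{\Lambda_t}$, where
$$
\Lambda_t=\sum_{f\in\mathcal F}\pi_f\sum_{j=0}^{n-t}e^{S_{t-1}(f_{j+1})+v_{f,j}}\,f_j .
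$$
3. Return $\hat h=\frac1n\sum_th_t$.

## 5 Finite-Sample Guarantees

The next two results imply the upper bounds in Theorem 1, taking $j=k_-$ in the first.

**Theorem 7.** *Let $j\ge0$ and $\tau=Cd_j\sqrt{L/n}$. For every $P$ and every score, Algorithm 1 satisfies*
$$
\mathcal V_{\rm DP}(\bar h)\le6\tau,\qquad
\mathcal E(\bar h)\le\mathcal E^*+C\sqrt{\frac{(j+1)\log n}{n}}+2\,\mathbb E|\hat\eta-\eta|.
$$

**Theorem 8.** *For every $P$ and every score, Algorithm 2 satisfies $\mathcal V_{\rm EO}(\bar h)\le CL^{7/2}\Gamma_k/(\varepsilon n)$. If $|\eta-\hat\eta|\le\kappa\min(\hat\eta,1-\hat\eta)$ almost surely, then also $\mathcal E(\bar h)\le\mathcal E^*+\varepsilon$.*

Both procedures also control disparity among the people actually processed. The linear program does so for its whole cohort, and Algorithm 2 keeps every group's ledger below $CBL$ at all times. The lower bounds show that asking only for ex-ante fairness allows no better rate.

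### 5.1 Additional Related Work

The generalization bounds of Woodworth et al. (2017), Agarwal et al. (2018), Globus-Harris et al. (2023) and Xian and Zhao (2024) hold with high probability over the training set, and are of order $n^{-1/2}$ or slower. Chzhen and Schreuder (2022) obtain exact ex-ante demographic parity in regression with disjoint groups.

The closest work concerns conformal prediction. Gibbs, Cherian and Candès (2023) obtain exact coverage on any finite-dimensional class by adding the test point to a quantile regression, and treat larger classes by regularization. Step 3 of Algorithm 1 and its exchangeability argument are theirs, in dual form. Bairaktari et al. (2025) extend that method to label-dependent groups for prediction sets. Barber et al. (2021) relate the possibility of conditional coverage to VC dimension, and Areces et al. (2024) prove $n^{-1/2}$ lower bounds for coverage conditional on the training set. To our knowledge, the width characterizations, their lower bounds, and the equalized odds learner are new.

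Several tools come from elsewhere. The feedback in Algorithm 2 is modeled on the self-balancing walk of Alweiss et al. (2021) and the potentials of Bansal et al. (2021). Bounded running sums also underlie adaptive conformal inference (Gibbs and Candès, 2021). The proof of Theorem 4 uses the contraction method for $\ell_1$ embeddings (Talagrand, 1990). Our lower bound is a bias–variance inequality in the spirit of Derumigny and Schmidt-Hieber (2023). The constant $2/\sqrt3$ and the exponent $1/(2D)$ are known from the discrepancy of subcubes (Matoušek et al., 2020) and halfspaces (Alexander, 1990).

## 6 Conclusion

Ex-ante fairness is limited by how well the groups can be approximated linearly, and this limit often lies far below the sampling error. Our results concern binary labels and leave logarithmic gaps. The equalized odds learner uses the law of $X$, and its error bound needs a uniformly accurate score. Whether $O(n)$ unlabeled examples suffice for the same rate remains open.

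# Appendix

## A Widths

**Proof of Lemma 6.** Let $2^J\le k<2^{J+1}$. For a distribution $\nu$, let $V_j\subseteq L_2(\nu)$ be the sum of optimal subspaces for the dimensions $1,2,4,\dots,2^j$, and let $V_{-1}=\{0\}$. The orthogonal complement of $V_{j-1}$ in $V_j$ has dimension at most $2^j$. Scale an orthonormal basis of it by $2^{-j/2}$, and collect these functions for $j\le J$ into a vector $\Phi_\nu$.

Then $\mathbb E_\nu\|\Phi_\nu\|^2\le J+1$. The projection of $\mathbf 1_g$ on $V_J$ equals $\langle u,\Phi_\nu\rangle$ with
$$
\|u\|^2\le1+\sum_{j=1}^J2^jd_{2^{j-1}}^2\le2(J+1)\Gamma_k^2,
$$
and its squared residual is at most $d_{2^J}^2\le2\Gamma_k^2/k$.

By Markov's inequality, at least half of the $\nu$-mass has $\|\Phi_\nu\|^2\le2(J+1)$. Start with $\nu=\mu$ and assign $\Phi_\nu$ to those points. Repeat in new coordinates, with $\mu$ conditioned on the unassigned points. After $J+1$ rounds the unassigned mass is at most $1/k$, and we assign $0$ there.

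Divide all features by $\sqrt{2(J+1)}$. The concatenated and rescaled coefficients satisfy $\|u_g\|^2\le4(J+1)^3\Gamma_k^2$. The squared residual is at most $\sum_{i\ge0}2^{-i}\cdot2\Gamma_k^2/k+1/k\le5\Gamma_k^2/k$. ∎

The lower bounds need the width to be nearly attained on few points. We use the determinant argument of Kiefer and Wolfowitz (1960).

**Lemma 9.** *If $j\ge1$ and $m\ge4j$, some empirical measure $\mu_0$ on $m$ points, repetitions allowed, has $d_j(\mu_0)\ge d_{4j}/4$.*

*Proof.* Let $\omega^2=m\max_{\mu_0}d_j(\mu_0)^2$. Fix a distribution $\pi$ on $\mathcal G$, and put $v(a)=(\sqrt{\pi_g}\mathbf 1_g(a))_g$. For any $m$ points, with vectors $v_1,\dots,v_m$, the eigenvalues of $\sum_iv_iv_i^\top$ beyond the $j$ largest sum to at most $\omega^2$.

Fix $t>\omega^2/j$, and choose the points to maximize the determinant of $H=tI+\sum_iv_iv_i^\top$. Then
$$
\sum_iv_i^\top H^{-1}v_i\le j+\omega^2/t\le2j,
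$$
so some $i$ has $\ell:=v_i^\top H^{-1}v_i\le2j/m\le1/2$. Let $H'=H-v_iv_i^\top$. Replacing point $i$ by any $a$ cannot increase the determinant, so
$$
v(a)^\top H^{-1}v(a)\le v(a)^\top H'^{-1}v(a)\le v_i^\top H'^{-1}v_i=\frac{\ell}{1-\ell}\le\frac{4j}m .
$$
The eigenvalues of $H$ beyond the $2j$ largest are at most $2t$. Hence every $v(a)$ is within squared distance $8jt/m$ of the top $2j$ eigenvectors' span.

Projecting on this span gives a rank-$2j$ approximation of the matrix with rows $v(a)$. Let $t\downarrow\omega^2/j$. It follows that for every $\mu$ and $\pi$, some subspace of $L_2(\mu)$ of dimension at most $2j$ has $\pi$-average squared distance at most $8\omega^2/m$ from the indicators.

Fix $\mu$. By the minimax theorem, a single operator $0\preceq T\preceq I$ with $\operatorname{tr}T\le2j$ satisfies $\langle\mathbf 1_g,(I-T)\mathbf 1_g\rangle\le8\omega^2/m$ for all $g$. At most $4j$ of its eigenvalues exceed $1/2$, and the projection $\Pi$ on their eigenvectors has $I-\Pi\preceq2(I-T)$. Thus $d_{4j}(\mu)^2\le16\omega^2/m$. ∎

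## B Demographic Parity

Let $\xi_i$ be independent uniform signs. We use the contraction inequality with a penalty (Meir and Zhang, 2003). For 1-Lipschitz functions $\chi_i$, and arbitrary functions $f_i$ and $\mathrm{pen}$ on a parameter set,
$$
\mathbb E\sup_\lambda\Big\{\sum_i\xi_i\chi_i(f_i(\lambda))-\mathrm{pen}(\lambda)\Big\}\le\mathbb E\sup_\lambda\Big\{\sum_i\xi_if_i(\lambda)-\mathrm{pen}(\lambda)\Big\}.\tag{2}
$$

The function $\ell_q(b,f)=\min_{h\in[0,1]}\{bh+(h-q)f\}$ is affine in $q$, 1-Lipschitz in $f$, and at most $1$. It is nondecreasing for $f\le-1$ and nonincreasing for $f\ge1$. Therefore
$$
\ell_q(b,f)\le\ell_q(b,[f])\in[-2,1].\tag{3}
$$
Also $|\mathcal E(h)-\mathbb E[\hat\eta+bh]|\le\mathbb E|\hat\eta-\eta|$ for every $h$. So it suffices to bound $\mathbb E[b\bar h]$.

**Lemma 10.** *Let $\tau$ be as in Theorem 7. For a sample $S$ of size $N$, define*
$$
\Delta_S=\sup_{\lambda,q}\big\{|(P_S-P)\ell_q(b,[f_\lambda])|-\tau\|\lambda\|_1\big\}.
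$$
*Then $\mathbb E\Delta_S\le C\sqrt{(j+1)\log(N)/N}$.*

*Proof.* We may restrict to $q\in\{0,1\}$. Symmetrization gives
$$
\mathbb E\Delta_S\le\mathbb E\sup_{\lambda,q}\Big\{\Big|\frac2N\sum_i\xi_i\ell_q(b_i,[f_\lambda(a_i)])\Big|-\tau\|\lambda\|_1\Big\}.
$$
Only $\lambda$ with $\tau\|\lambda\|_1\le4$ matter. Condition on $S$. On the sample, write $\mathbf 1_g=v_g+r_g$, where all $v_g$ lie in one space $V\subseteq\mathbb R^N$ of dimension at most $j$ and $\|r_g\|_2\le\sqrt Nd_j$. Then $f_\lambda=v_\lambda+r_\lambda$ with $\|r_\lambda\|_\infty\le N$.

Classify the vectors $v\in V$ by which of the inequalities $v(i)\ge s/N$ they satisfy, for $i\le N$ and integers $|s|\le N(N+1)$. There are at most $N^{Cj}$ classes. Replacing $v_\lambda$ by a fixed representative of its class changes each clipped value by at most $1/N$.

Fix a representative, a value of $q$, and the sign of the sum. By (2), the supremum over $\lambda$ has mean at most
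$$
\frac4\tau\,\mathbb E\Big(\frac2N\max_g|\langle\xi,r_g\rangle|-\tau\Big)_+\le\frac1N .
$$
Indeed, the positive part is at most $2d_j$, and by Hoeffding's inequality it is nonzero with probability at most $N^{-2}$. If $d_j=0$, the mean is simply $0$.

Flipping one $\xi_i$ changes the supremum by at most $8/N$, so it is subgaussian with variance proxy $16/N$. Taking the maximum over at most $4N^{Cj}$ choices proves the lemma. ∎

**Proof of Theorem 7.** Let $X$ be a new point and $S=S_1\cup\{X\}$. The least-norm solution is unique, so it is equivariant under permutations of $S$. By exchangeability, conditionally on $S_0$,
$$
|\mathbb E[(\hat h(X)-\hat q)\mathbf 1_g(A)\mid S_0]|\le3\tau,\qquad
\mathbb E[b(X)\hat h(X)\mid S_0]=\mathbb E[\mathrm{LP}_S(\hat q,3\tau)\mid S_0].
$$
Since $\hat q$ is independent of $A$, we get $|\mathbb E[(\bar h-\mathbb E\hat q)\mathbf 1_g]|\le3\tau$. Applying this to $g$ and to $\mathcal A$ gives $\mathcal V_{\rm DP}(\bar h)\le6\tau$.

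Let $h^*$ be intersectionally fair with acceptance rate $q^*$. For every $\lambda$,
$$
P\ell_{q^*}(b,[f_\lambda])\le\mathbb E\big[bh^*+(h^*-q^*)[f_\lambda]\big]=\mathbb E[bh^*].
$$
Hence $W(\hat q)\le W(q^*)\le\mathbb E[bh^*]+\Delta_{S_0}$. By (1) and (3),
$$
\mathrm{LP}_S(\hat q,3\tau)\le W(\hat q)+\Delta_{S_0}+\Delta_S .
$$
Lemma 10 completes the proof. ∎

**Proof of Theorem 4.** Set $\gamma=\varepsilon/8$ and $\tau=CL^{5/2}\Gamma_k/(\varepsilon n)\ge1/N$. For independent samples $S,S'$ of size $N$, let
$$
\Delta=\sup_{q,\ \|\lambda\|_1\le2/\tau}\Big\{(1-\gamma)(P_S-P_{S'})\ell_q(b,f_\lambda)-\frac\gamma2P_S|f_\lambda|-\tau\|\lambda\|_1\Big\}.
$$

*Step 1: $\mathbb E\Delta\le C/\sqrt N$.* The expression in braces equals
$$
(P_S-P_{S'})\chi-\tfrac\gamma4(P_S+P_{S'})|f_\lambda|-\tau\|\lambda\|_1,
$$
where $\chi=(1-\gamma)\ell_q-\frac\gamma4|f|$ is 1-Lipschitz in $f$. Subtracting the value of $\chi$ at $f=0$ costs $C/\sqrt N$ in expectation. The suprema for $q=0$ and $q=1$ are then nonnegative, so their maximum is at most their sum. Symmetrization and (2) give
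$$
\mathbb E\Delta\le\frac C{\sqrt N}+4\,\mathbb E\sup_{\|\lambda\|_1\le2/\tau}\Big\{\frac{\langle\xi,f_\lambda\rangle}N-\frac\gamma4P_S|f_\lambda|-\frac\tau2\|\lambda\|_1\Big\}.
$$

Apply Lemma 6 to the empirical measure of $S$, and regard $\Phi$ as a matrix with $N$ rows. Put $\vartheta=c\gamma/\sqrt L$ and $T=\Phi(\Phi^\top\Phi+\vartheta^{-2}I)^{-1}\Phi^\top$. Then $0\preceq T\preceq I$ and $T_{ii}\le\vartheta^2$, so every row of $T$ has norm at most $\vartheta$. Also $\|(I-T)\Phi\|_{\rm op}\le1/\vartheta$, so $\|(I-T)\mathbf 1_g\|_2\le CL^2\Gamma_k/\varepsilon$. Now
$$
\langle\xi,f_\lambda\rangle\le\|T\xi\|_\infty\,NP_S|f_\lambda|+\|\lambda\|_1\max_g|\langle\xi,(I-T)\mathbf 1_g\rangle|.
$$
By Hoeffding's inequality, with probability at least $1-N^{-2}$ we have $\|T\xi\|_\infty\le\gamma/4$ and the last maximum is at most $N\tau/2$. The supremum is then $0$. It is always at most $2/\tau\le2N$, which proves the claim. By Jensen's inequality, the claim also holds with $P$ in place of $P_{S'}$.

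*Step 2: the learner.* Write $q'=(1-\gamma)q+\gamma/2$. Since $\ell_{1/2}\le1-|f|/2$,
$$
\ell_{q'}\le(1-\gamma)\ell_q+\gamma-\gamma|f|/2 .
$$
For tolerances of at least $\tau$, only $\|\lambda\|_1\le2/\tau$ matters in (1). Hence, for all $q$,
$$
\mathrm{LP}_S(q',2\tau)\le\mathrm{LP}_{S'}(q,\tau)+2\gamma+\Delta .
$$
If $h^*$ is fair on $\mathcal G$ with rate $q^*$, then $P\ell_{q^*}(b,f_\lambda)\le\mathbb E[bh^*]$ for all $\lambda$. The same argument, with $P$ in place of $P_{S'}$, therefore gives
$$
\mathbb E\min_q\mathrm{LP}_{S_0}(q,\tau)\le\mathbb E[bh^*]+2\gamma+C/\sqrt N .
$$
Let $\hat q$ attain this minimum, and run step 3 of Algorithm 1 with rate $\hat q'$ and tolerance $2\tau$. By exchangeability, the violation is at most $4\tau$ and $\mathbb E[b\bar h]\le\mathbb E[bh^*]+4\gamma+C/\sqrt N\le\mathbb E[bh^*]+\varepsilon$. ∎

## C Equalized Odds

**Lemma 11.** *Every $f\in\mathcal F$ satisfies $\sum_{j<n}\|f_j\|^2\le1/16$, and $\|f_j\|_\infty\le1/2$ for $j\le n$.*

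*Proof.* By Lemma 6 and the choice of $B$, each test has $\|f\|_\infty\le1/4$ and can be written as $f=\langle u,\phi\rangle+r$ with $\|u\|+\sqrt n\|r\|\le1/4$. Both $K$ and $\Sigma=\hat{\mathbb E}[\phi\phi^\top]$ are self-adjoint with spectrum in $[0,1]$.

The linear part evolves as $\langle(I-\Sigma)^ju,\phi\rangle$. Its squared norms sum to at most $\|u\|^2$, because $\sum_js(1-s)^{2j}\le1$ for $s\in[0,1]$. It differs from its initial value by at most $\theta\|u\|$ pointwise.

For the remainder, $\|r_j\|\le\|r\|$, so its squared norms sum to at most $n\|r\|^2$. Also $r-r_j=Kz$ with $z=\sum_{i<j}r_i$. Therefore, pointwise,
$$
|r-r_j|\le\theta\langle z,Kz\rangle^{1/2}\le\theta\big(\|z\|\,\|r-r_j\|\big)^{1/2}\le\theta\sqrt n\|r\|.
$$
The triangle inequality gives both claims. ∎

**Proof of Theorem 8.**

*Fairness.* A constant classifier is exactly fair, so suppose the loop is run. Lemma 11 gives $\Psi_0\le Cn|\mathcal G|$. While $\Psi_t\le n\Psi_0$, the terms with $j=0$ show that $S_t(f)\le CL$ for every test of weight $1$. One round changes the ledger of an indicator by at most $1$, and the ledger is frozen once the threshold is crossed. So on every data sequence,
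$$
|S_n(\mathbf 1_{g\times\{y\}})|\le CBL,\qquad|S_n(\mathbf 1_{\mathcal A\times\{y\}})|\le CL\sqrt n.\tag{4}
$$
The pair $(h_t,q_t)$ is independent of example $t$. With $\bar q_y=\frac1n\sum_t\mathbb Eq_{t,y}$, it follows that
$$
\mathbb E[(\bar h-\bar q_y)\mathbf 1_g\mathbf 1_{Y=y}]=\mathbb ES_n(\mathbf 1_{g\times\{y\}})/n.\tag{5}
$$
Applying (4) and (5) to $g$ and to $\mathcal A$ gives $\mathcal V_{\rm EO}(\bar h)\le CBL/n$, as required.

From now on assume the condition on the score, which says that $|dP/d\hat P-1|\le\kappa$.

*The target rates.* We use one elementary fact. If a classifier has false and true positive rates $(s_0,s_1)$ on an intersection, then mixing it with a constant attains any rates $(r_0,r_1)$ with $s_0\le r_0\le r_1\le s_1$. The rate of a label that has probability zero on the intersection may be assigned arbitrarily.

Let an optimal intersectionally fair classifier under $P$ have rates $(r_0,r_1)$. Optimal classifiers exist by weak compactness. Under $\hat P$, its rates on each intersection are within $\kappa$ of $(r_0,r_1)$. If $r_1-r_0\ge2\kappa$, then $(r_0+\kappa,r_1-\kappa)$ is attainable on every intersection under $\hat P$. Otherwise the constant $r_0$ loses at most $2\kappa$. In either case the optimum under $\hat P$ is at most $\mathcal E^*+C\kappa$.

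Consequently, the constant returned in step 1 has error at most $\mathcal E^*+C\kappa$. If the loop is run, then
$$
P(Y=0)\,q_0+P(Y=1)(1-q_1)\le\mathcal E^*+C\kappa.\tag{6}
$$

*The oracle.* When the loop is run, all rates within $2\kappa$ of $q$ in each coordinate are attainable on every intersection under $\hat P$. Compare $h_f$ with the classifier whose rates are $q_y-2\kappa\operatorname{sign}f(a,y)$. This gives $\hat{\mathbb E}[(h_f-q_Y)f]\le-2\kappa\hat{\mathbb E}|f|$. Changing measure,
$$
\mathbb E[(h_f-q_Y)f]\le-\kappa\,\hat{\mathbb E}|f|\qquad\text{for every }f.\tag{7}
$$

*The potential.* Condition on the past at a round $t$ before which the threshold has not been crossed. Put $p(w)=S_{t-1}(\langle\phi(w),\phi(\cdot)\rangle)$, so that $S_{t-1}(Kf)=\hat{\mathbb E}[pf]$ for every $f$. The third kind of test gives $\hat{\mathbb E}e^{|p|/(4\theta)}\le n\Psi_0$. Since $x_+\le e^x$, the choice of $\theta$ yields
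$$
\hat{\mathbb E}(|p|-\kappa)_+\le4\theta e^{-\kappa/(4\theta)}n\Psi_0\le1/n .
$$
Let $p'$ be $p$ clipped to $[-\kappa,\kappa]$, and define the linear functional
$$
\zeta(f)=(h_t(X_t)-q_{Y_t})f(A_t,Y_t)+\hat{\mathbb E}[p'f].
$$
Because $f_j=f_{j+1}+Kf_j$,
$$
S_t(f_j)\le S_{t-1}(f_{j+1})+\zeta(f_j)+1/n .
$$
Lemma 11 gives $|\zeta(f_j)|\le1$, and $P\le2\hat P$ gives $\mathbb E\zeta(f_j)^2\le6\|f_j\|^2$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
$$
\mathbb Ee^{\zeta(f_j)}\le e^{6\|f_j\|^2}+\mathbb E\zeta(f_j).
$$
Multiply by $\pi_fe^{S_{t-1}(f_{j+1})+v_{f,j}}$ and sum over $f$ and $j\le n-t$. The result is
$$
\mathbb E\Psi_t\le e^{1/n}\big(\Psi_{t-1}+\mathbb E\zeta(\Lambda_t)\big)\le e^{1/n}\Psi_{t-1}.
$$
The last step uses (7), together with $h_t=h_{\Lambda_t}$ and $|p'|\le\kappa$.

Thus $e^{-t/n}\Psi_t$, stopped at the first crossing, is a nonnegative supermartingale. The threshold is therefore crossed with probability at most $e/n$, and $|\bar q_y-q_y|\le e/n$. Combining (5) for $g=\mathcal A$ with (4) and (6),
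$$
\mathcal E(\bar h)\le\mathcal E^*+C\kappa+CL/\sqrt n\le\mathcal E^*+\varepsilon.\qquad∎
$$

## D Lower Bounds

Fix an $(\alpha,\varepsilon)$-learner with $\alpha\le1/4$. In this section $N=n+1$, $\beta=4\alpha$ and $\alpha'=\alpha\log(2/\alpha)$. Let $\mu_0$ be an empirical measure on $m$ points, with support $U$.

- For demographic parity, take $m=\lfloor N/2\rfloor$ and $p=1$.
- For equalized odds, let $\{a_0\}\in\mathcal G$, and take $a_0\notin U$, $m\le N/4$ and $p=2m/N$.

For a distribution $\nu\ge\mu_0/2$ on $U$, let $\mu=p\nu+(1-p)\delta_{a_0}$, where the second term is absent if $p=1$. Then $\mu\ge(m/N)\mu_0$, so each point of $U$ has mass at least $1/N$. Put $\bar g=\mathbf 1_g-\mu(g)$.

**The instances.** Under $P_0$, $A\sim\mu$ and $Z$ is an independent uniform sign.

- For demographic parity, set $2Y-1=R=\sigma=Z$.
- For equalized odds, let $R$ be an independent sign with $P_0(R=1)=3/4$. Set $2Y-1=ZR$ and $\sigma=(2R-1)/3$.

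In both cases $\sigma$ is independent of $A$, has mean zero, and satisfies $|\sigma|\le1$. For $\psi$ supported on $U$ with $|\psi|\le1$, let $P_\psi$ have density $1+\sigma\psi(A)$ with respect to $P_0$. This preserves the law of $A$. For equalized odds it also preserves the law of $X$, and $Y$ remains uniform and independent of $A$. The score is always the regression function of $P_0$.

Let $F(S,x)$ be the probability that the learner, trained on $S$, disagrees with the sign $Z$. Averaged over the learner's coins, $2\hat h-1=Z(1-2F)$. Under $P_0$, predicting according to $Z$ is Bayes-optimal and intersectionally fair. The learner's guarantees therefore imply
$$
\mathbb E_0F\le2\varepsilon,\qquad\big|\mathbb E_\psi[(1-2F)R\,\bar g(A)]\big|\le\beta\quad\text{for all }g,\psi.\tag{8}
$$
These expectations are over the training sample and a new example.

**Lemma 12.** *For equalized odds, assume $\beta\le\varepsilon p$. Then for some $\nu$, all the $\bar g$ lie within $C\alpha'N/\sqrt m$ of one subspace of $L_2(\mu_0)$, of dimension at most*
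$$
s=\lfloor C_1m\varepsilon^2\log^2(1/\varepsilon)\rfloor,
$$
*where $C_1\ge1$ is universal.*

*Proof. Step 1: the learner is accurate on every intersection.* Let $\bar F(a)=\mathbb E_0[F\mid A=a]$. For each $\nu$, the $[0,1]$-valued tables $F$ that satisfy (8) form a nonempty compact convex set in a fixed finite-dimensional space. This correspondence has a closed graph, and $\bar F$ is continuous in $(\nu,F)$.

Kakutani's fixed point theorem therefore gives a pair $(\nu,F)$ satisfying (8), such that $\nu$ maximizes $\nu'(\bar F)$ among distributions $\nu'\ge\mu_0/2$ on $U$. In particular $\max_U\bar F\le2\nu(\bar F)$. We work with this pair, since the rest of the proof uses only (8).

For demographic parity, $\nu(\bar F)\le2\varepsilon$. For equalized odds, (8) with $\psi=0$ and $g=\{a_0\}$ gives $|\mathbb E_0[F\mathbf 1_U]-p\,\mathbb E_0F|\le\beta$. Hence $\nu(\bar F)\le3\varepsilon$, and also $\bar F(a_0)\le4\varepsilon$. In both cases $\bar F\le6\varepsilon$ on the support of $\mu$.

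*Step 2: the bias has a small derivative.* Norms are now taken in $L_2(\mu|_U)$, without renormalizing. If $\|\psi\|\le N^{-1/2}$, then $|\psi|\le1$. Give the new example index $N$, and expand
$$
\mathbb E_{t\psi}[(1-2F)R\bar g]=\mathbb E_0\Big[(1-2F)R\bar g\prod_{i\le N}\big(1+t\sigma_i\psi(A_i)\big)\Big]=\sum_jb_jt^j .
$$
The variables $\sigma_i\psi(A_i)$ are independent and centered, with variance at most $1/N$. By Cauchy–Schwarz, $b_j^2\le\binom NjN^{-j}\le1/j!$.

Truncating at a degree $J\le C\log(2/\alpha)$ therefore changes the polynomial by at most $\beta$ on $[-1,1]$. By (8), the truncated polynomial is bounded by $2\beta$ there. Bernstein's inequality bounds the derivative at $0$ of a degree-$J$ polynomial by $J$ times its supremum on $[-1,1]$. So $|b_1|\le C\alpha'$. If $\alpha=0$, then $b_1=0$ directly.

*Step 3: the learner responds in few directions.* With $\Omega=\sum_{i\le n}\sigma_i\psi(A_i)$,
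$$
b_1=\langle\psi,D\bar g\rangle-2\,\mathbb E_0[FR\,\bar g(A)\,\Omega].
$$
Here $D$ is multiplication by $1-2\bar F$ for demographic parity, and by $(1-2\bar F)/2$ for equalized odds. In both cases $D\ge1/4$.

Define $\rho_a$ by $\langle\psi,\rho_a\rangle=2\,\mathbb E_0[FR\Omega\mid A=a]$. For $\|\psi\|\le N^{-1/2}$ we have $\mathbb E_0e^{\pm\Omega}\le(1+1/N)^n$, so $\mathbb E_0e^{|\Omega|}\le6$. Jensen's inequality, under the conditional law reweighted by $F/\bar F(a)$, gives
$$
\mathbb E_0[F|\Omega|\mid A=a]\le\bar F(a)\log\big(6/\bar F(a)\big).
$$
Thus $\|\rho_a\|\le C\sqrt N\varepsilon\log(1/\varepsilon)$.

Let $Tf=\sum_{a\in U}\mu(a)f(a)(\rho_a-\rho_{a_0})$, omitting $\rho_{a_0}$ when $p=1$. Because $\bar g$ has mean zero, $b_1=\langle\psi,(D-T)\bar g\rangle$. Consequently
$$
\|(D-T)\bar g\|\le C\alpha'\sqrt N,\qquad\|T\|_{\rm HS}^2\le CNp\,\varepsilon^2\log^2(1/\varepsilon).
$$

Split $T=T_1+T_2$ by singular values, with $\|T_2\|_{\rm op}\le1/8$ and $\operatorname{rank}T_1\le64\|T\|_{\rm HS}^2$. Since $Np\le3m$, this rank is at most $s$. The inverse of $D-T_2$ has norm at most $8$, so
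$$
\|\bar g-(D-T_2)^{-1}T_1\bar g\|\le C\alpha'\sqrt N .
$$
The range of $(D-T_2)^{-1}T_1$ does not depend on $g$. Passing to $L_2(\mu_0)$ multiplies distances by at most $\sqrt{N/m}$. ∎

Adding the constant function to the subspace gives
$$
d_{s+1}(\mu_0)\le C\alpha'N/\sqrt m.\tag{9}
$$

**Proof of the lower bound in Theorem 1(a).** In our range of $\varepsilon$, $m\ge4(s+1)$ and $4(s+1)\le k_+$. Choose $\mu_0$ by Lemma 9 with index $s+1$. Then (9) gives $d_{k_+}\le C\alpha'\sqrt n$. ∎

**Proof of the lower bound in Theorem 1(b).** For $1\le j\le k$, take
$$
m=\big\lfloor j/\big(9C_1\varepsilon^2\log^2(1/\varepsilon)\big)\big\rfloor .
$$
Then $j\le m\le N/4$ and $s\le j/9$. We claim that
$$
\alpha'\ge\frac{c\sqrt{j+1}\,d_j}{\varepsilon n\log^2(1/\varepsilon)}\tag{10}
$$
for $j\ge9$, and that the same bound holds for $j=1$ with $d_j$ replaced by $1$. The second statement implies (10) for all $0\le j<9$.

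If $\beta>\varepsilon p$, then $\alpha\ge\varepsilon m/(2N)$, which gives the claim. Otherwise Lemma 12 applies.

For $j\ge9$, choose $\mu_0$ by Lemma 9 for the family restricted to $\mathcal A\setminus\{a_0\}$. Restoring $a_0$ costs one dimension, and $4(s+1)+1\le j$. So (9) gives $d_j\le C\alpha'N/\sqrt m$, which implies (10).

For $j=1$ we have $s=0$. The centered indicator of $\{a_0\}$ equals $-(1-p)$ on $U$, so Lemma 12 gives $1/2\le C\alpha'N/\sqrt m$. This proves the claim.

Maximize (10) over $j\le k$. Since $\Gamma_k\ge1$, the result forces $\log(2/\alpha)\le C\log n$, and the stated bound follows. ∎

**Proof of Proposition 5.** Let $A$ be uniform on $\{\pm1\}^2$, let $Z$ be constant, and set
$$
P_t(Y=1\mid a)=\tfrac12\big(1+\tfrac12a_1a_2+ta_1\big).
$$
Give the learner the regression function of $P_0$. Expand $\bar h=h_0+h_1a_1+h_2a_2+h_{12}a_1a_2$.

Under $P_0$, the error is $(1-h_{12})/2$. The classifier $(1+a_1a_2)/2$ is fair on $\mathcal G$ and has error $1/4$, so the learner has $h_{12}\ge1/4$. For $t=c/\sqrt n$, the two laws of the sample are within $1/8$ in total variation. The $a_1a_2$ coefficient of any classifier lies in $[-1/2,1/2]$, so $h_{12}\ge1/8$ under $P_t$.

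Under $P_t$, conditionally on $2Y-1=s$,
$$
\operatorname{Cov}(\bar h,a_1)=(1-t^2)h_1+\tfrac s2h_2-\tfrac t2h_{12},\qquad
\operatorname{Cov}(\bar h,a_2)=\tfrac s2h_1+h_2+sth_{12}.
$$
All four covariances are at most $4\mathcal V$ in absolute value, where $\mathcal V=\mathcal V_{\rm EO}(\bar h)$. Therefore $|(1-t^2)h_1-th_{12}/2|\le4\mathcal V$ and $|h_1+2th_{12}|\le8\mathcal V$. Eliminating $h_1$ gives $th_{12}\le6\mathcal V$, so $\mathcal V\ge t/48$. ∎

## E Examples

**Proof of Proposition 3.** The lower bounds use one observation. For any random group $g$, $d_j(\mu)^2$ is at least the sum of the eigenvalues of $\mathbb E[\mathbf 1_g\otimes\mathbf 1_g]$ on $L_2(\mu)$ beyond the $j$ largest.

*Part 1.* For intersectional groups, the constant function and the $j-1$ heaviest singletons give $d_j\le j^{-1/2}$. The independent groups span the affine functions, so $d_j=0$ for $j\ge M+1$.

*Part 2.* Take unit vectors $v_0,v_1$ in the plane at an angle of $60^\circ$. Each of the indicators of $\{0\}$, $\{1\}$ and $\{0,1\}$ equals $a\mapsto\langle u,v_a\rangle$ for some $u$ of norm $2/\sqrt3$. Taking tensor products, $\mathbf 1_g(a)=\langle u_g,v_a\rangle$ with $\|v_a\|=1$ and $\|u_g\|=(2/\sqrt3)^M$. Eigenvalue number $j+1$ of $\mathbb E_\mu[v_av_a^\top]$ is at most $1/(j+1)$. Projecting $u_g$ on the top $j$ eigenvectors gives $d_j\le(2/\sqrt3)^M/\sqrt{j+1}$.

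Conversely, let $\mu$ be uniform. Leave each attribute free with probability $2/3$, and otherwise fix it to a uniform value. Then $\mathbb E[\mathbf 1_g\otimes\mathbf 1_g]$ is diagonal in the Fourier basis, with eigenvalues $\lambda_t=(3/4)^{M-t}(1/12)^t$ of multiplicities $m_t=\binom Mt$. For $j=\lfloor m_t/2\rfloor$, we get $\sqrt{j+1}\,d_j\ge m_t\sqrt{\lambda_t}/2$. Since $\sum_tm_t\sqrt{\lambda_t}=(2/\sqrt3)^M$, some $t$ gives the claim.

*Part 3.* Halfspaces have $O_D(m^D)$ traces on any $m$ points. For such a family, Haussler's packing lemma bounds the size of any $\delta$-separated subfamily in $L_1(\mu)$ by $O_D(\delta^{-D})$ (Matoušek, 1999, Section 5.3). The span of a maximal separated subfamily gives $d_j=O_D(j^{-1/(2D)})$.

For the converse, rescale the grid into the unit cube. Let $\mu$ be uniform on $m=2j+2$ grid points $p_i$ whose mutual distances are at least $\delta=c_Dm^{-1/D}$. A halfspace with a uniform direction and a uniform offset in $[-\sqrt D,\sqrt D]$ separates two points with probability proportional to their distance. So if $\sum_ix_i=0$,
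$$
\mathbb E\Big(\sum_ix_i\mathbf 1_g(p_i)\Big)^2=-c_D\sum_{i,l}x_ix_l|p_i-p_l|=c_D'\int_0^\infty\sum_{i,l}x_ix_l\,e^{-t|p_i-p_l|^2}\,t^{-3/2}\,dt .
$$
The Gaussian matrices in the integral are positive semidefinite. By diagonal dominance, they are at least $I/2$ for $t\ge C_D/\delta^2$. The integral is therefore at least $c_D\delta\|x\|_2^2$, as in Ball (1992). Hence $m-1$ eigenvalues on $L_2(\mu)$ are at least $c_D\delta/m$, and $d_j^2\ge c_D\delta/2$. ∎
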